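# RESTLESS MULTI-ARMED, MULTI-ACTION BANDITS WITH ARRIVALS AND A FIXED BUDGET: CAPACITY, HEAVY TRAFFIC, AND WHITTLE'S INDEX

Claude

*Autonomous unpublished manuscript*

2020 Mathematics Subject Classification: Primary 90C40; Secondary 60K25; 68M20; 90B36

## 1. The dynamic population model of Zayas-Cabán *et al.* [1, 2]

Zayas-Cabán, Jasin and Wang [1] control restless bandits by rounding the solution of a linear program (LP) whose activation budgets have been lowered by amounts $\epsilon_t$. In the corrigendum [2], their guarantees rest on the following bound for the LP value:

$$V^D(\boldsymbol\epsilon)-V^D(\mathbf 0)=O\big(T\cdot\max_t\epsilon_t\big).\tag{1}$$

Its purpose is to show that the LP remains a good guide over long horizons, even when new bandits keep arriving. However, (1) fails in that model, and at a fixed budget the LP can underestimate the optimal cost by order $T^2$. The underlying question therefore remains. What is the optimal cost over a long horizon, and which policies attain it, when the budget is not sent to infinity?

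Theorem 1 determines the leading term of the optimal cost and the capacity region, which separates the arrival rates with linear cost from those with quadratic cost. Theorem 2 shows that, as the load $\rho$ approaches almost any point of its boundary, the optimal cost per period satisfies

$$g^*\sim\frac{\sigma^2}{2(1-\rho)}\cdot\min_k\frac{\bar c_k}{w_k}.\tag{2}$$

Here $\bar c_k$ is the mean cost in a recurrent class of the passive chain, and $w$ and $\sigma^2$ come from a new LP. The matching policy needs an ergodicity condition, which holds, for example, whenever every activation has some chance of completing service. Neither theorem assumes indexability.

Theorem 3 concerns bandits whose passive chain has no transient states. Under mild conditions, a static priority policy is within an **additive constant** of the optimal cost per period, uniformly in the load. With time-varying arrivals and budgets, its total gap is $O(T\ln T)$. If the bandit is indexable, **Whittle's index policy has these guarantees, for every budget and with no global attractor condition**.

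General optimality theorems since Whittle's conjecture [3] let the budget grow with the population; see [4, 5] and, for arrivals, [1, 6]. For Whittle's policy they need a global attractor, which can fail [4]. With a fixed budget, arrivals are understood when passive bandits are frozen. An index policy is then optimal for one server [7, 8] and has a bounded gap for several [9]. For restless bandits, the closest results we know concern jobs on fluctuating channels. They give index rules [10], maximal stability and fluid optimality [11, 12], and heavy-traffic minimality of the workload [13].

Formula (2) has the form known under complete resource pooling [14, 15], where finitely many activities define a polyhedral capacity region and the variance is given. Here the region comes from an infinite-state control problem, and the variance is itself optimized. The proofs borrow safety stocks [15], Kingman's bound [16], the drift method [17], control over renewal cycles [18], and the use of simulated bandits [19].

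Section 2 defines the model and the new LP. Section 3 proves five lemmas, and Sections 4 and 5 prove the theorems. Section 6 gives the consequences for [1, 2] and other earlier work.

## 2. The linear program

Bandits occupy states $1,\dots,J$, and a costless absorbing state $0$ represents departure. A bandit in state $j$ that receives action $a\in\{0,\dots,A\}$ costs $c_j^a\ge0$ and moves to state $i$ with probability $p_{ji}^a$, independently of the others. In each period at most $b\ge1$ bandits are *activated*, that is, given an action $a\ge1$. The system is empty in period $0$. At the end of each period, independent Poisson numbers of bandits with means $\lambda_j$ join the states $j$. There is no discounting or terminal penalty.

Policies may be randomized and history dependent. The history $\mathcal F_t$ includes the decision of period $t$. Let $V^\pi(T)$ be the expected cost of policy $\pi$ through period $T$, and put

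$$V(T)=\min_\pi V^\pi(T),\qquad g(\pi)=\limsup_T \frac{V^\pi(T)}T,\qquad g^*=\liminf_T \frac{V(T)}T\le g(\pi).$$

The recurrent classes $P_1,\dots,P_K$ of the passive chain $p^0$, other than $\{0\}$, are called *pools*. Its transient states form the set $U$ of *urgent* states. Let $\bar c_k$ be the stationary mean of $c^0$ on $P_k$, and let $\bar\lambda_k=\sum_{j\in P_k}\lambda_j$. We assume throughout that $K\ge1$, that the pools are aperiodic, and that every $\bar c_k>0$.

Let $Q_t\in\mathbb N^K$ count the bandits in each pool and $Z_t\in\mathbb N^U$ those in each urgent state. Put $\Delta_t=Q_{t+1}-Q_t$. The decision $u_t$ is the multiset of activated state–action pairs. Passive bandits never leave a pool, so the law of $(Z_{t+1},\Delta_t)$ given $\mathcal F_t$ depends only on $(Z_t,u_t)$.

The *saturated system* is the control problem with state $Z$ and this transition law, in which bandits in every pool state are always available. It keeps the budget constraint exactly and relaxes the supply of bandits. Its LP is

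$$\gamma=\min_{\mu\ge0}\ \sum_{k}\bar c_k\,d_k(\mu)^+\tag{3}$$

$$\text{s.t.}\quad\sum_u\mu(z',u)=\sum_{z,u}\mu(z,u)\,\mathbb P(Z'=z'\mid z,u)\quad\forall z',\qquad\sum_{z,u}\mu(z,u)=1,$$

where $d(\mu)=\sum_{z,u}\mu(z,u)\,\mathbb E[\Delta\mid z,u]$. Let $\mathcal M$ be the feasible set, and define

$$\mathcal D=\{d\in\mathbb R^K: d\ge d(\mu)\text{ for some }\mu\in\mathcal M\},\qquad\psi(w)=\min_{\mu\in\mathcal M}w\cdot d(\mu).$$

Call $\mu$ *ergodic* if $Z$, controlled by the rule $\mu(u\mid z)$, is irreducible on the support of its stationary law under $\mu$. Every $\mu\in\mathcal M$ is ergodic if

$$\sum_{i\in U}p_{ji}^a<1\qquad\forall j,\ a\ge1.\tag{4}$$

Indeed, with positive probability nobody arrives, all activated bandits land outside $U$, and passive urgent bandits follow shortest paths out of $U$. So $Z=0$ is accessible from every state.

We write $|\cdot|$ for the $\ell_1$ norm. Positive constants $C,c,\kappa$ may change from line to line. They never depend on time or on the load $\rho$.

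## 3. The new lemmas

**Lemma 1.** *The following hold for every policy.*

(a) *We have $\mathbb Ee^{\kappa|Z_t|}\le C$, and likewise under every $\mu\in\mathcal M$. The set $\mathcal M$ is compact and contains all limit points of time-averaged laws of $(Z_t,u_t)$. Polynomially bounded functions pass to these limits.*

(b) *We have $\big|V^\pi(T)-\sum_{t\le T}\mathbb E\,\bar c\cdot Q_t\big|\le CT$.*

(c) *There is an integer $m$ such that, for $t\ge m$ and $j\in P_k$,*

$$\mathbb P(\text{state $j$ holds fewer than $b$ bandits at time }t\mid\mathcal F_{t-m})\le Ce^{-cQ_{t-m,k}}.$$

*Parts* (b) *and* (c) *also hold for bounded time-varying rates and budgets $b_t\le b$. Part* (c) *holds if extra bandits are added at any time.*

*Proof.* (a) Let $\ell_j$ be the mean passive exit time from $U$, and put $\Psi(z)=\exp(\kappa\sum_j\ell_jz_j)$. A passive step lowers $\ell$ by $1$ in expectation. Thus, for small $\kappa$,

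$$\mathbb E[\Psi(Z')\mid z,u]\le Ce^{-\kappa|z|/2}\Psi(z)\le\tfrac12\Psi(z)+C.\tag{5}$$

Iterating (5) bounds $\mathbb E\Psi(Z_t)$. Applying the iterated bound to $\min(\Psi,n)$ and using invariance bounds $\mathbb E_\mu\Psi$. The rest follows from tightness and uniform integrability.

(b) On each pool solve $f_j-\sum_ip^0_{ji}f_i=c^0_j-\bar c_k$, and put $f=0$ elsewhere. Let $F_t$ be the sum of $f$ over all bandits. A passive bandit in a pool contributes equally to $\mathbb E[F_t-F_{t+1}\mid\mathcal F_t]$ and to the period's cost minus $\bar c\cdot Q_t$. Urgent, activated and arriving bandits contribute bounded expected amounts. Sum over $t$ and use $\mathbb E|F_{T+1}|\le CT$.

(c) Choose $m$ so that all $m$-step passive probabilities within a pool are at least some $p>0$. Give each bandit in $P_k$ at time $t-m$ an independent passive path, which it follows until it is activated. At most $bm$ are activated before time $t$. The event therefore requires that fewer than $b(m+1)$ paths end at $j$, and a binomial tail bound applies. □

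The next lemma assigns a workload to the urgent bandits.

**Lemma 2.** *For each $w\ge0$ there is a function $h$ with $0\le h(z)\le|z|\max_kw_k$ and*

$$\mathbb E[w\cdot\Delta+h(Z')-h(z)\mid z,u]\ge\psi(w)\qquad\forall z,u.\tag{6}$$

*It does not depend on the arrival rates into the pools.*

*Proof.* Let $v_\beta(z)$ be the minimum of $\mathbb E\sum_t\beta^t\,w\cdot\Delta_t$ in the saturated system started at $z$. One can leave the initial bandits passive and otherwise act as if started at $0$. Each initial bandit then enters a pool at most once, so $v_\beta(z)-v_\beta(0)\le|z|\max_k w_k$.

Conversely, from $0$ one can imitate any policy for $z$ by simulating the missing bandits until they leave $U$. This only removes some entries into pools, so $v_\beta(z)\ge v_\beta(0)$.

The numbers $(1-\beta)v_\beta(0)$ are bounded. Along a sequence $\beta\uparrow1$ they converge to some $\psi'$, and $v_\beta-v_\beta(0)$ converges pointwise to some $h$. Dominated convergence in the Bellman equation gives

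$$h(z)+\psi'=\min_u\mathbb E[w\cdot\Delta+h(Z')\mid z,u].$$

Integration shows that $w\cdot d(\mu)\ge\psi'$ on $\mathcal M$. Equality holds for a limit point of the time-averaged laws under a minimizing rule. Hence $\psi'=\psi(w)$. Arrivals into pools only add a constant to $v_\beta$. □

For $w\ne0$, fix such an $h$ and define

$$W_t=w\cdot Q_t+h(Z_t),\qquad v(\mu)=\mathbb E_\mu\big(w\cdot\Delta+h(Z')-h(Z)\big)^2,\qquad c^*=\min_{k:w_k>0}\frac{\bar c_k}{w_k}.$$

**Lemma 3.** *If $\psi(w)=-\varepsilon<0$ and $g^*<\infty$, then some $\mu\in\mathcal M$ satisfies $d(\mu)=0$ and*

$$g^*\ge\frac{c^*v(\mu)}{2\varepsilon}-C.$$

*Proof.* Take optimal policies for horizons $T$ along which $V(T)/T\to g^*$. By Lemma 1(b), $\sum_{t\le T}\mathbb E|Q_t|=O(T)$. So some $T'\in[T-\sqrt T,T]$ has $\mathbb E|Q_{T'}|=O(\sqrt T)$. Along a subsequence, the laws of $(Z_t,u_t)$ averaged over $t<T'$ converge to some $\mu\in\mathcal M$. Then $d(\mu)=\lim\mathbb EQ_{T'}/T'=0$.

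For $s>0$ let $f(x)=(e^{-sx}-1+sx)/s^2$. On $[0,\infty)$ we have $0\le f'\le\min(x,1/s)$, $f''\ge1-\sqrt{sx}$ and $|f'''|\le s$. The moments of $D_t=W_{t+1}-W_t$ are bounded uniformly in $t$. Taylor's formula, (6) and the Cauchy–Schwarz inequality give

$$\mathbb E[f(W_{t+1})-f(W_t)]\ge-\varepsilon\,\mathbb EW_t+\tfrac12\mathbb ED_t^2-C\sqrt{s\,\mathbb EW_t}-Cs.$$

Sum over $t<T'$ and note that $\mathbb Ef(W_{T'})=o(T)$. Letting $T\to\infty$ and then $s\to0$ gives

$$\varepsilon\liminf T^{-1}\sum_{t\le T}\mathbb EW_t\ge v(\mu)/2.$$

Finally use $\bar c\cdot Q_t\ge c^*(W_t-h(Z_t))$ and Lemma 1. □

For upper bounds we use *dummy bandits*. The controller simulates them and lets them consume budget. A policy for the saturated system is now also allowed to add dummies to urgent states. For such a policy and $0<\delta\le1$, put

$$L^\delta_k(t)=\max_{0\le r\le t}\sum_{i=r}^{t-1}(\Delta_{ik}+\delta).$$

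**Lemma 4.** *For every saturated policy and every $\delta$, there is a policy for the real system with $\mathbb EQ_{tk}\le\mathbb EL_k^\delta(t)+C\ln(2/\delta)$ for all $t,k$.*

*Proof.* At the start of each period, top up every pool to size $\ell$ with dummies. Then carry out the saturated decision. If a requested pool state is unavailable, create a dummy in it. Let $R_{tk}\le b$ count these last creations in pool $k$.

The pool sizes including dummies, $\hat Q_t\ge Q_t$, satisfy $\hat Q_{t+1,k}=\max(\hat Q_{tk}+R_{tk}+\Delta_{tk},\ell)$. Hence

$$\hat Q_{tk}\le\ell+L_k^\delta(t)+\max_{0\le r\le t}\sum_{i=r}^{t-1}(R_{ik}-\delta).\tag{7}$$

By Lemma 1(c), some $\ell\le C\ln(2/\delta)$ ensures that $\mathbb P(R_{ik}>0\mid\mathcal F_{i-m})\le\delta e^{-bm}/2$ for $i\ge m$. Split these times by their residue modulo $m$, condition successively within each class, and apply Hölder's inequality across the classes. This gives

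$$\mathbb E\exp\sum_{i=r}^{t-1}R_{ik}\le e^{bm}e^{\delta(t-r)/2}.$$

Summing over $r$ shows that the exponential of the last term in (7) has mean at most $C/\delta$. Jensen's inequality completes the proof. □

A *routine* runs the saturated system from a state $z_0$ until a stopping time $\tau\ge1$ at which it is again at $z_0$. Its decisions ignore arrivals into pools. It comes with a padding vector $a\ge0$, and we put

$$\Gamma=\sum_{t<\tau}(\Delta_t+a),\qquad\xi=\sum_{t<\tau}(1+|\Delta_t|+|a|).$$

We require $\xi$ to have a finite exponential moment. The *drift* of the routine is $\mathbb E\Gamma/\mathbb E\tau$.

**Lemma 5.** (a) *For any $z_0$, every interior point of $\mathcal D$ is the drift of a routine.*

(b) *Let $\mu$ be ergodic and $z_0$ in its support. Following $\mu$ until the first return to $z_0$ is a routine with drift $d(\mu)+a$.*

*Proof.* We use a standard consequence of (5) [20, Chapter 15]. If a state is accessible from everywhere in a closed set of a chain satisfying (5), then its hitting time satisfies $\mathbb E_ze^{c\tau}\le C\Psi(z)$ on that set, for some $c,C>0$.

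Moreover, $\sum_{t<\tau}|\Delta_t|$ is at most $2b\tau$ plus the number of initial, arriving and created bandits. So exponential moments pass from $\tau$ to $\xi$. Part (b) now follows from the cycle formula for stationary laws.

For (a), take $\mu$ with $d(\mu)$ strictly below the target in every coordinate. Stay passive until $Z=0$. Add dummies so that $Z$ has its law under $\mu$, and follow $\mu$ for $n$ periods. Stay passive until $Z=0$ again, and add dummies to form $z_0$. Then $\mathbb E\sum\Delta_t=n\,d(\mu)+O(1)$ and $\mathbb E\tau=n+O(1)$. For large $n$, a suitable $a\ge0$ gives the target drift. □

## 4. The new theorems for general bandits

**Theorem 1.** *We have $V(T)=\gamma T^2/2+o(T^2)$. The remainder is $O(T^{3/2})$ if* (3) *has an ergodic optimal solution. If $0\notin\mathcal D$, then $\gamma>0$. If $0$ is interior to $\mathcal D$, then some policy has $g(\pi)<\infty$.*

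*Proof.* By the minimax theorem, $\gamma=\psi(w)$ for some $0\le w\le\bar c$. Then (6) gives $\mathbb E\,\bar c\cdot Q_t\ge\gamma t-C$, so $V(T)\ge\gamma T^2/2-CT$. Compactness shows that $\gamma>0$ when $0\notin\mathcal D$.

For the upper bound, repeat a routine with drift $d$. Then

$$L_k^\delta(t)\le t(d_k+\delta)^++2\max_{r\le t}\Big|\sum_{i<r}(\Delta_{ik}+a_k-d_k)\Big|.$$

At the ends of cycles the last sum is a centred random walk, and within a cycle it moves by $O(\xi)$. At most $t$ cycles are involved, so Doob's inequality bounds the mean of the maximum by $O(\sqrt t)$. Lemmas 4 and 1(b), with $\delta=1/T$, give

$$V(T)\le\bar c\cdot d^+\,T^2/2+O(T^{3/2}).$$

By Lemma 5, $d$ can be arbitrarily close to $d(\mu)$ for an optimal $\mu$, and equal to it if $\mu$ is ergodic.

If $0$ is interior, take $d=-2\delta\mathbf 1$ with $\delta$ small. For $t$ in cycle $n$,

$$L^\delta_k(t)\le\xi_n+\max_{i\le n}\Big[\xi_i+\sum_{i<l<n}(\Gamma_{lk}+\delta\tau_l)\Big].$$

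The summands are independent and identically distributed, with negative mean and an exponential moment. So the right side has an exponential moment bounded in $n$. Multiplying it by $\tau_n$ and summing over $n\le T$ gives $\sum_{t\le T}\mathbb EL_k^\delta(t)=O(T)$. Apply Lemmas 4 and 1(b) again. □

Now fix the arrival rates into urgent states, which may be zero. Changing $\bar\lambda$ only translates $\mathcal D$. The *capacity region* $\{\bar\lambda:0\in\mathcal D\}$ is therefore closed and convex.

Call $\lambda$ *regular* if $0$ is a boundary point at which $\mathcal D$ has a unique supporting hyperplane, and its inward normal $w$ satisfies $w\cdot\bar\lambda>0$. Then $w\ge0$ and $\psi(w)=0$. We normalize $w\cdot\bar\lambda=1$. A convex set has a unique supporting hyperplane at almost every boundary point. Thus almost every positive $\bar\lambda$ on the boundary of the capacity region is regular. Define

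$$\sigma^2=\min\{v(\mu):\mu\in\mathcal M,\ d(\mu)\le0\}.\tag{8}$$

**Theorem 2.** *Let $\lambda$ be regular, and multiply the arrival rates into the pools by $\rho<1$. Then*

$$\liminf_{\rho\uparrow1}\,(1-\rho)\,g^*\ge c^*\sigma^2/2.$$

*If* (8) *has an ergodic minimizer, and in particular under* (4), *there are policies $\pi_\rho$ with $(1-\rho)\,g(\pi_\rho)\to c^*\sigma^2/2$. Hence* (2) *holds.*

*Proof.* Put $\varepsilon=1-\rho$.

*Step 1: the lower bound.* At load $\rho$, the set $\mathcal M$ and the function $h$ are unchanged, drifts are lowered by $\varepsilon\bar\lambda$, and $\psi(w)=-\varepsilon$. Apply Lemma 3. By compactness, its measures converge along subsequences to feasible points of (8), and their values of $v$ converge too.

*Step 2: the policy.* Let pool 1 attain $c^*$. The policy will follow the minimizer of (8) nearly all the time. Occasional corrections will keep the other pools small.

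Routine $0$ is given by Lemma 5(b) for the ergodic minimizer $\mu$, with $a=-d(\mu)$. It has drift $0$ at load $1$. Since $d(\mu)\le0\le w\cdot d(\mu)$, we have $w\cdot a=0$, and (6) is tight $\mu$-almost surely. Thus $w\cdot\Gamma$ is a stopped sum of the martingale differences $w\cdot\Delta_t+h(Z_{t+1})-h(Z_t)$. The cycle formula gives

$$\mathbb E(w\cdot\Gamma)^2=\sigma^2\,\mathbb E\tau\quad\text{at load }1.\tag{9}$$

Fix a small $\eta>0$. For each nonzero $e=(e_2,\dots,e_K)\in\{-1,0,1\}^{K-1}$, define $y^e$ by $y^e_k=-e_k$ for $k\ge2$ and $w\cdot y^e=\eta/2$. Put $y^0=0$.

For $e\ne0$, the ray through $y^e$ meets the interior of $\mathcal D$, because otherwise separation would give a second supporting hyperplane at $0$. So, for some $\alpha>0$, Lemma 5(a) supplies routines $e$ with drifts $\alpha y^e$ at load $1$. They share the state $z_0$ of routine $0$.

Below, $C$ is independent of $\eta$, $C_\eta$ may depend on it, and $\varepsilon$ is small in terms of $\eta$. Put

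$$R=\sqrt\eta/\varepsilon,\qquad\delta=\varepsilon^2,\qquad S(t)=\sum_{i<t}(\Delta_i+a_i+2\delta\mathbf 1),$$

where $a_i$ is the padding of the routine in use. Let $T_n$ be the start of cycle $n$ and $S_n=S(T_n)$. Cycle $n$ uses the routine given by $e_k=\operatorname{sign}(S_{nk})\mathbb 1\{|S_{nk}|>R\}$.

Write $\mathbb E_n$ for expectation given the history up to the start of cycle $n$, and $\bar\tau_n=\mathbb E_n\tau_n$. Then

$$\mathbb E_n[S_{n+1}-S_n]=\bar\tau_n(\alpha y^e-\varepsilon\bar\lambda+2\delta\mathbf 1).\tag{10}$$

*Step 3: the pools $k\ge2$.* If $S_{nk}>R$, its mean increment is at most $-\alpha/2$. For a small $\kappa=\kappa(\eta)$, the mean of $e^{\kappa(S_{nk}-R)}$ then contracts by a fixed factor. If $S_{nk}\le R$, its next mean is bounded. The same holds for $-S_{nk}$. Hence

$$\sup_n\mathbb Ee^{\kappa(|S_{nk}|-R)}\le C_\eta.\tag{11}$$

Let $\varphi(x)=x^2/(2R)$ for $|x|\le R$, and $\varphi(x)=|x|-R/2$ otherwise. Its derivative is bounded by $1$ and is $1/R$-Lipschitz. By (10), $\Phi_n=\sum_{k\ge2}\varphi(S_{nk})$ satisfies

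$$\mathbb E_n[\Phi_{n+1}-\Phi_n]\le\begin{cases}C\varepsilon/\sqrt\eta,&e=0,\\-\alpha\bar\tau_n+C_\eta\varepsilon,&e\ne0.\end{cases}\tag{12}$$

Since $\Phi_n\ge0=\Phi_0$, the first $N$ cycles include on average at most $C_\eta\varepsilon N$ with $e\ne0$.

*Step 4: the workload.* Put $G_n=w\cdot S_n+\eta\Phi_n$ and $Y_n=G_{n+1}-G_n$. When $e\ne0$, the workload drift $\alpha\eta\bar\tau_n/2$ is outweighed by the term $-\alpha\eta\bar\tau_n$ from (12). In both cases, therefore,

$$\mathbb E_nY_n\le-\varepsilon(1-C\sqrt\eta)\,\bar\tau_n.$$

Always $\mathbb E_nY_n^2\le C_\eta$. When $e=0$, we have $\mathbb E_nY_n^2\le(\sigma^2+C\eta)\bar\tau_n$. This follows from (9), because $|\varphi'|\le1$ and thinning the arrivals changes $\Gamma$ by $O(\sqrt\varepsilon)$ in $L^2$.

Let $H_n=\max_{i\le n}(G_n-G_i)$, so that $H_{n+1}^2\le(H_n+Y_n)^2$. Sum this over the cycles with $T_n\le T$. There are at most $T+1$ of them, and their expected total length is at most $T+\mathbb E\max_{n\le T}\tau_n=T+o(T)$. With the count from Step 3, we obtain

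$$\limsup_T\frac1T\,\mathbb E\sum_{n:T_n\le T}H_n\tau_n\le\frac{\sigma^2+C\eta+C_\eta\varepsilon}{2\varepsilon(1-C\sqrt\eta)}.\tag{13}$$

*Step 5: the cost.* Let $B_n=\xi_n+\sum_{k\ge2}|S_{nk}|$. During cycle $n$, we have $|S_k(t)|\le B_n$ for $k\ge2$ and $|w_1S_1(t)-G_n|\le CB_n$. If $r\le t$ lie in cycles $i\le n$, then

$$\sum_{l=r}^{t-1}(\Delta_{lk}+\delta)\le S_k(t)-S_k(r)-\delta(n-i).$$

Consequently

$$L_k^\delta(t)\le\mathbb 1\{k=1\}\frac{H_n}{w_1}+2M_n,\qquad M_n=\max_{i\le n}\,[CB_i-\delta(n-i)].$$

By (11), Hölder's inequality and a sum over $i$, an exponential moment of $M_n-CKR$, of order depending only on $\eta$, is at most $C_\eta/\delta$. So $(M_n-CKR)^+$ has $L^2$ norm at most $C_\eta\ln(1/\varepsilon)$.

Multiply by $\tau_n$, sum over the cycles with $T_n\le T$, and use (13). Lemmas 4 and 1(b) give a real policy with

$$g(\pi)\le c^*\,\frac{\sigma^2+C\eta+C_\eta\varepsilon}{2\varepsilon(1-C\sqrt\eta)}+\frac{C\sqrt\eta}\varepsilon+C_\eta\ln\frac1\varepsilon.$$

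Let $\varepsilon\to0$ and then $\eta\to0$. □

## 5. The new theorem for index policies

In this section $U=\emptyset$, and departure can be reached from every state under some actions. Passive motion within the pools remains arbitrary.

Let $w_k$ be the least expected number of activations needed to remove a bandit from $P_k$, when one may wait for any state of its current pool. Writing $w(i)=w_k$ for $i\in P_k$ and $w(0)=0$, we have

$$w_k=\min_{j\in P_k,\ a\ge1}\Big\{1+\sum_ip_{ji}^a\,w(i)\Big\}.$$

A minimizing pair $(j,a)$ is *efficient*. We assume that **all efficient pairs of a pool give the same law for the next pool or departure**. This holds in particular if the minimizers are unique.

The number $N_k$ of efficient activations needed from $P_k$ then has a well-defined law, with mean $w_k$ and geometric tails. Number the pools so that $\bar c_1/w_1=c^*$.

A *priority policy* ranks the states, assigns an action $a\ge1$ to each, and activates the highest-ranked bandits present. Its *pivot* is the highest-ranked state of $P_1$. The policy is *admissible* if two conditions hold:

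- the pivot and all states above it are efficient with their assigned actions;
- every other pool has a state above the pivot.

Budget left for states below the pivot may be used in any way. Admissible policies always exist. Choose one efficient pair in each pool, and rank these first with pool 1 last among them.

**Theorem 3.** *Let $\pi$ be admissible.*

(i) *Let the budgets $b_t\le b$ and the arrival rates vary arbitrarily with $t$. Suppose that the rates are bounded and that, for some $\zeta>0$,*

$$\sum_{k\ge2}\bar\lambda_{kt}w_k\le b_t-\zeta\qquad\forall t.\tag{14}$$

*Then $V^\pi(T)-V(T)\le CT\ln T$ for all $T\ge2$. The constant depends only on the bandit, $b$, $\zeta$ and the bound on the rates.*

(ii) *Let the budget be $b$ and the rates be $\lambda=\rho\lambda^*$, where $w\cdot\bar\lambda^*=b$ and $\bar\lambda_1^*>0$. Uniformly in $0<\rho<1$, both $g^*$ and $g(\pi)$ equal*

$$c^*\,\frac{\sum_k\bar\lambda_k\,\mathbb EN_k^2}{2b(1-\rho)}+O(1).$$

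Condition (14) excludes pool 1, so the total load may be below, at or above capacity at different times. The optimum in (i) knows all future rates and budgets, whereas $\pi$ uses no forecast.

*Proof. Step 1: the pools $k\ge2$.* For a set $\mathcal K$ of pools, let $q_t=\sum_{k\in\mathcal K}Q_{tk}$. Let $E_t(\mathcal K)$ be the event that every pool in $\mathcal K$ has a state holding fewer than $b$ bandits.

The count $q_t$ exceeds $q_{t-m}$ by at most $bm$ plus the intervening arrivals. Apply Lemma 1(c) to the largest pool of $\mathcal K$ at time $t-m$, and use the Cauchy–Schwarz inequality. For small $c$,

$$\mathbb E\big[e^{cq_t}\mathbb 1_{E_t(\mathcal K)}\mid\mathcal F_{t-m}\big]\le Ce^{-cq_{t-m}}.\tag{15}$$

The unconditional mean is also bounded for $t<m$.

Take $\mathcal K=\{2,\dots,K\}$ and $B_t=\sum_{k\ge2}w_kQ_{tk}$. Off $E_t(\mathcal K)$, all $b_t$ activations go to states above the pivot, and each lowers $B_t$ by at least $1$ in expectation. By (14) and (15),

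$$\mathbb E[B_{t+1}^2-B_t^2]\le-2\zeta\,\mathbb EB_t+C.$$

So $\sum_{t\le T}\mathbb EB_t\le CT$. In case (ii), (14) holds with $\zeta=w_1\bar\lambda^*_1$.

By Lemma 1(b), every policy costs at least $c^*\sum_{t\le T}\mathbb EW_t-CT$, and $\pi$ costs at most $c^*\sum_{t\le T}\mathbb EW_t+CT$. It remains to compare workloads. Write $E_t=E_t(\{1,\dots,K\})$. Off $E_t$, the policy $\pi$ makes $b_t$ efficient activations.

*Step 2: proof of* (i). Given the history, let $\hat W_s$ be a sum of independent variables, with one copy of $N_k$ for each bandit in $P_k$. Then $\mathbb E\hat W_s=\mathbb EW_s$. Let $A_s$ be the corresponding compound Poisson sum for the arrivals of period $s$.

Consider functions $f$ with $0\le f'\le1$ and $f'(x+y)\le e^{\kappa|y|}f'(x)$. If $\kappa$ is small, every decision satisfies

$$\mathbb E[f(\hat W_{s+1})\mid\mathcal F_s]\ge\mathbb E[f(\hat W_s+A_s-b_s)\mid\mathcal F_s],\tag{16}$$

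with equality for $b_s$ efficient activations.

To prove this, let $N'$ be a bandit's work variable after an activation in $P_k$. For an efficient pair, $N'$ has the law of $N_k-1$. For each of the finitely many other pairs, $\mathbb EN'>\mathbb EN_k-1$. Also

$$|f(x+y)-f(x)-f'(x)y|\le f'(x)\,|y|\,(e^{\kappa|y|}-1).$$

Geometric tails therefore give $\mathbb Ef(x+N')\ge\mathbb Ef(x+N_k-1)$ for small $\kappa$, uniformly in $f$ and $x$. Replace the activated bandits one at a time, and use monotonicity for any unused budget. This proves (16).

Fix $t\le T$ and $z>0$. Put $I_r=\sum_{i=r}^{t-1}(A_i-b_i)$, and define

$$F_s(x)=\frac1\kappa\,\mathbb E\ln\Big(e^{\kappa(x+I_s)}+z\sum_{r=s+1}^te^{\kappa I_r}\Big).$$

Define $\tilde F_s$ in the same way, with the sum starting at $r=s$. Then $F_t(x)=x$ and $F_s(x)=\mathbb E\tilde F_{s+1}(x+A_s-b_s)$. The derivative of $\tilde F_s$ is an average of logistic functions, so (16) applies to it. Moreover,

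$$0\le\tilde F_s(x)-F_s(x)\le\frac{ze^{-\kappa x}}\kappa,\qquad\tilde F_s(x)-\inf\tilde F_s\le\frac{e^{\kappa x}}{\kappa z}.\tag{17}$$

For any policy, (16) and the first bound in (17) give $\mathbb EF_{s+1}(\hat W_{s+1})\ge\mathbb EF_s(\hat W_s)-z/\kappa$. With $z=1/T$, this yields $\mathbb EW_t\ge F_0(0)-1/\kappa$.

Under $\pi$, (16) is an equality off $E_s$. So (17) gives

$$\mathbb EF_{s+1}(\hat W_{s+1})\le\mathbb EF_s(\hat W_s)+\frac1{\kappa z}\,\mathbb E\big[e^{\kappa\hat W_{s+1}}\mathbb 1_{E_s}\big].$$

We have $\mathbb E[e^{\kappa\hat W_{s+1}}\mid\mathcal F_s]\le Ce^{C\kappa|Q_s|}$. By (15), the last expectation in the display is bounded when $\kappa$ is small. With $z=T$, this yields $\mathbb EW_t\le F_0(0)+C$.

The values of $F_0(0)$ for $z=T$ and $z=1/T$ differ by at most $2\kappa^{-1}\ln T$. Summing over $t$ proves (i).

*Step 3: proof of* (ii). Put $\varepsilon=b(1-\rho)=-\psi(w)$, $s_k=\operatorname{Var}N_k$ and $\Sigma=\sum_k\bar\lambda_k\mathbb EN_k^2$. Call a decision *full* if it consists of $b$ efficient activations. For a full decision, the law of total variance gives

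$$\mathbb E[w\cdot\Delta\mid u]=-\varepsilon,\qquad\mathbb E[(w\cdot\Delta)^2+s\cdot\Delta\mid u]=\Sigma+\varepsilon^2.\tag{18}$$

For any other decision, the first mean is at least $-\varepsilon+c$ and the second is bounded.

If $d(\mu)=0$, then $\mu$ gives probability at most $C\varepsilon$ to decisions that are not full. It also has $\mathbb E_\mu\,s\cdot\Delta=0$. Hence $v(\mu)\ge\Sigma-C\varepsilon$, and Lemma 3 gives the lower bound.

Under $\pi$, put $\Phi_t=W_t^2+s\cdot Q_t$. By (18) and (15), for $t\ge m$,

$$\mathbb E[\Phi_{t+1}-\Phi_t]\le-2\varepsilon\,\mathbb EW_t+\Sigma+\varepsilon^2+C\,\mathbb Ee^{-cW_{t-m}}.\tag{19}$$

In particular, $\mathbb EW_T=O(\sqrt T)$. It suffices to show that the long-run average of $\mathbb Ee^{-cW_t}$ is at most $C\varepsilon$. This is trivial for $\rho<1/2$.

Otherwise let $f(x)=x+e^{-cx}/c$ and $D=W_{t+1}-W_t$. Then

$$f(W_{t+1})-f(W_t)=f'(W_t)D+c^{-1}e^{-cW_t}(e^{-cD}-1+cD).$$

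Here $0\le f'\le1$ and $\mathbb E[D\mid\mathcal F_t]\ge-\varepsilon$. The Poisson arrivals keep $\mathbb P(D\ge1\mid\mathcal F_t)$ bounded away from zero. So the increment has mean at least $-\varepsilon+C^{-1}\mathbb Ee^{-cW_t}$. Sum over $t$ and use $\mathbb Ef(W_T)=o(T)$ to obtain the required average. Then (19) bounds the long-run average of $\mathbb EW_t$ by $\Sigma/(2\varepsilon)+C$. □

Now let $A=1$, and consider one bandit with discount factor $\beta$ and a charge $\nu$ per activation. It is *indexable* at $\beta$ if there are numbers $\mathcal I_\beta(j)$ such that passivity is optimal in state $j$ exactly when $\nu\ge\mathcal I_\beta(j)$. Whittle's policy ranks the states by these indices.

**Corollary 1.** *Suppose also that pool 1 is the only minimizer of $\bar c_k/w_k$. For every $\beta$ close enough to $1$ at which the bandit is indexable, Whittle's policy is admissible. Both parts of Theorem 3 therefore apply to it.*

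*Proof.* Take $\nu=y/(1-\beta)$ with $y>0$. Let $f^\beta$ be $(1-\beta)$ times the value function. It is bounded, vanishes at state $0$, and satisfies

$$f^\beta=\min\{(1-\beta)c^0+\beta p^0f^\beta,\ \ (1-\beta)c^1+y+\beta p^1f^\beta\}.$$

Any limit point $f$ as $\beta\uparrow1$ has $f\le p^0f$, so it equals a constant $f_k$ on each pool. Clearly $f_k\le\bar c_k$ and $f_k\le y+(p^1f)(j)$ for $j\in P_k$. If the last inequality is strict throughout $P_k$, then passivity is eventually optimal there, and $f_k=\bar c_k$. Hence

$$f_k=\min\Big\{\bar c_k,\ y+\min_{j\in P_k}(p^1f)(j)\Big\}.$$

This is the Bellman equation of a finite stopping problem with positive step cost. Its solution $f(y)$ is unique, continuous and nondecreasing in $y$. For $y\le c^*$ it equals $yw$.

Call $(1-\beta)\mathcal I_\beta$ the scaled index. For fixed $y$ and $\beta$ near $1$, we have two facts:

- if $j\in P_k$ and $y+(p^1f)(j)>f_k$, then $j$ has scaled index at most $y$;
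- if $f_k<\bar c_k$, then passivity is not optimal throughout $P_k$, so some state of $P_k$ has scaled index above $y$.

Taking $y=c^*/3$ shows that inefficient states have scaled index at most $c^*/3$. Taking $y=2c^*/3$ shows that the pivot has scaled index above $2c^*/3$. Thus the pivot and all states above it are efficient, and their indices are positive.

By continuity, choose $c^*<y_1<y_2$ with $f_k(y_2)<\bar c_k$ for all $k\ge2$. Each of these pools has a state with scaled index above $y_2$. For $j\in P_1$,

$$y_1+(p^1f(y_1))(j)>c^*\big(1+(p^1w)(j)\big)\ge\bar c_1\ge f_1(y_1).$$

So the pivot has scaled index at most $y_1$, and every other pool has a state above it. □

## 6. Impact on results in Zayas-Cabán *et al.* [1, 2] and related work

**Lemma 1 in [2].** Let bandits arrive at rate $b$ in a costless urgent state. Activation removes them. Otherwise they move to an absorbing state that costs $1$ per period. Then $V^D(\mathbf 0)=0$, while a constant cut $\epsilon$ gives $V^D(\boldsymbol\epsilon)=\epsilon T(T-1)/2$. This contradicts (1).

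The proof in [2] bounds $\sum_jc_j^0[\tilde x^0_j-x_j^0]$ by $c_{\max}\sum_j[\tilde x_j^0-x_j^0]$, although the brackets can have both signs. Its construction is a convex combination of the optimal and all-passive solutions. It does give the stated bound when $b_{\max}$ is replaced by the total expected population. Conclusions for fixed $T$ are therefore unaffected.

**Theorem 2 in [1].** In the same example, $V(T)=\mathbb E(X-b)^+\,T(T-1)/2$, where $X$ is Poisson with mean $b$. So at a fixed budget no policy comes within $O(T^{3/2})$ of the LP of [1]. Theorem 1 supplies the correct leading term and, under (4), restores a remainder of that order.

Theorem 3(i) goes beyond what comparison with that LP can certify. Take a single state with unit cost that a bandit leaves only when activated, and let $\lambda=b$. The LP value is $O(T)$. The optimal backlog is a reflected centred random walk, so $V(T)$ has order $T^{3/2}$. The optimality gap of an admissible policy is nevertheless $O(T\ln T)$.

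**Rested bandits [7–9].** If passive bandits are frozen, each state is a pool. Theorem 3(ii) then gives a discrete-time bounded-gap result of the kind proved by Glazebrook and Niño-Mora [9]. The theorem shows that this conclusion survives arbitrary aperiodic recurrent motion of the passive bandits.

**Jobs on fluctuating channels [10–13].** Here activation never moves a bandit to another pool, and $1/w_k$ is the best completion probability of class $k$. Rank one best state of each class first, in decreasing order of $r_k=\bar c_k/w_k$. Theorem 3(ii) strengthens fluid optimality to a bounded gap, for any finite aperiodic irreducible Markov channels.

In this model (14) can also be dropped. Number the classes so that $0=r_0<r_1\le\dots\le r_K$. Then $\bar c\cdot Q=\sum_k(r_k-r_{k-1})\sum_{l\ge k}w_lQ_l$. Step 2 of the proof, which does not use (14), applies to each inner sum.

**Cases left open.** Theorem 2 does not determine the constant at corners of the capacity region. Without an ergodic minimizer it gives only the lower bound, since switching between recurrent classes of $Z$ may waste capacity. When $U\ne\emptyset$, the LP (3) is infinite, and we make no claim that it can be solved efficiently.
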